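# Boundary Control of Convex Scalar Balance Laws with Space-Time State Constraints and Arbitrary Shock Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of entropy solutions of a scalar balance law on an interval. The flux is strongly convex, the boundary data are of inflow type, and the source vanishes near the initial and lateral boundary. The control consists of the $C^1$ pieces and switching points of the data and of a distributed control. Upper and lower pointwise bounds may be imposed on arbitrary compact subsets of space-time away from that boundary. We prove that every local solution satisfies a Fritz John system with a measure multiplier, and a Karush–Kuhn–Tucker system under a constraint qualification. No nondegeneracy of the optimal state is assumed. This extends a theorem of Schmitt and Ulbrich on nondegenerate solutions with one upper bound at the final time.

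**Key words.** optimal control, entropy solution, state constraints, shock interaction, multiplier rule

**AMS subject classifications.** 49K20, 35L65, 49J52

## 1. Introduction

This paper is concerned with first order necessary conditions for the problem

$$
\min_{w\in W_{ad}}\ J(w):=\int_a^b\psi\big(y(T,x;w),y_d(x)\big)\,dx+R(w)\quad\text{subject to (2)}. \tag{P}
$$

Here $\psi\in C^1(\mathbb R^2)$, $y_d\in BV([a,b])$, $R$ is Fréchet differentiable, and $[a,b]$ lies in the bounded interval $\Omega=(\mathfrak a,\mathfrak b)$. The state is the entropy solution of the initial-boundary value problem (IBVP)

$$
\begin{aligned}
y_t+f(y)_x&=g(t,x,y,u_1)&&\text{in }(0,T)\times\Omega,\\
y(0,\cdot)&=u_0&&\text{in }\Omega,\\
y(\cdot,\mathfrak c)&=u_{\mathfrak c}&&\text{in the sense of (3), for }\mathfrak c\in\{\mathfrak a,\mathfrak b\}.
\end{aligned}\tag{1}
$$

The control is $w=(u^0,u^{\mathfrak a},u^{\mathfrak b},x^0,t^{\mathfrak a},t^{\mathfrak b},u_1)$. The datum $u_0$ equals the $C^1$ function $u^0_j$ between the switching points $x^0_{j-1}$ and $x^0_j$, and $u_{\mathfrak c}$ equals $u_j^{\mathfrak c}$ between $t^{\mathfrak c}_{j-1}$ and $t^{\mathfrak c}_j$. Given arbitrary compact sets $K^\pm\subset(0,T]\times\Omega\times\mathbb R$, the state constraints are

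$$
y(t,x+)\le v\quad\text{for }(t,x,v)\in K^+,\qquad y(t,x-)\ge v\quad\text{for }(t,x,v)\in K^-.\tag{2}
$$

For instance, let $K^+$ be the graph of a continuous function $\beta$ over $\mathcal T\times[a,b]$, with $\mathcal T\subset(0,T]$ compact. Then the first condition says that $y(t,\cdot)\le\beta(t,\cdot)$ a.e. on $[a,b]$ for all $t\in\mathcal T$. Truncated epigraphs give lower semicontinuous upper bounds.

The closest earlier result is due to Schmitt and Ulbrich [17, Theorem 24]. They treat one smooth upper bound at $t=T$ and a source that is affine in $y$. Building on the sensitivity calculus of [16, 18, 19], they obtain measure multipliers under Robinson's constraint qualification and a nondegeneracy condition (ND). This condition requires finitely many shocks in $[a,b]$ at time $T$. None of them may be forming, interacting, located at $a$ or $b$, or hit by the edge of a rarefaction wave. It also excludes kinks in the data and restricts the transitions between inflow and outflow.

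Optimal states need not be nondegenerate. Bressan and Nguyen [6] construct an open set of control problems whose optimal states have two shocks merging exactly at the final time. They point out that the conditions in [7, 18] do not cover this case. State constraints can force the same behavior, see Example 16. Recent related work concerns systems before any shock interaction [5] and state constraints for linear hyperbolic equations [3].

Our main result, Theorem 13, extends [17, Theorem 24] in three ways.

- Condition (ND) is removed completely.
- The constraints may be two-sided, may act on a continuum of times, and need no regularity beyond compactness of $K^\pm$.
- The source may be nonlinear in $y$.

We keep the strong convexity of $f$, the inflow condition and the support condition on $g$ from [17]. At degenerate points, derivatives are replaced by explicit convex sets of linear functionals. We know of no earlier multiplier rule for pointwise constraints on entropy solutions with shocks over a time interval.

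Several tools are borrowed. We use Dafermos' characteristics [9], the variational formulas for boundary value problems of LeFloch [15] and of Joseph and Veerappa Gowda [13], and Danskin's argument [10]. For the related differentiability of Hamilton–Jacobi solutions see [12]. Our labeling of characteristics is in the spirit of wave representations such as [2], and the transported sensitivities are a Lagrangian form of those in [4, 19]. The final separation argument is classical [11]. The main new step is Lemma 12. It linearizes the constraints uniformly in space and time without differentiating the state in $L^\infty$.

Section 2 describes the structure and sensitivity of solutions of (1). Section 3 contains the optimality conditions, and section 4 lists questions left open. The sensitivity theorem is proved in Appendix A.

## 2. The initial-boundary value problem

### 2.1. Notion of solution and basic assumptions

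**(A1)** $f\in C^2(\mathbb R)$ and $\inf f''>0$. The source $g(t,x,y,u)$ and its derivatives in $(x,y,u)$ are continuous, and $g_y$ is bounded when $u$ is bounded. For some $\varepsilon_g\in(0,(\mathfrak b-\mathfrak a)/2)$, $g$ vanishes if $t\le\varepsilon_g$ or $x\notin(\mathfrak a+\varepsilon_g,\mathfrak b-\varepsilon_g)$.

**(A2)** $W$ is the separable Banach space of controls with fixed numbers of pieces $u_j^0\in C^1(\overline\Omega)$ and $u_j^{\mathfrak c}\in C^1([0,T])$, and with $u_1\in C([0,T];C^1(\overline\Omega)^m)$. The set $W_{ad}\subset W$ is convex. Its elements have strictly ordered switching points in $\Omega$ and $(0,T)$, respectively. They satisfy $f'(u^{\mathfrak a}_j)\ge\alpha$ and $f'(u^{\mathfrak b}_j)\le-\alpha$ for some $\alpha>0$.

These assumptions are implied by (A1) and (A2) of [17]. Solutions are understood in the sense of Kružkov [14], with the boundary condition of [1]. Under (A2), this condition says that for a.e. $t$ the trace $y_{\mathfrak c}$ of $y$ at $\mathfrak c$ satisfies

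$$
y_{\mathfrak c}=u_{\mathfrak c},\qquad\text{or}\qquad f(y_{\mathfrak c})\ge f(u_{\mathfrak c})\ \text{ and }f'(y_{\mathfrak c})\text{ points out of }\Omega.\tag{3}
$$

Let $\Gamma=(\{0\}\times\overline\Omega)\cup([0,T]\times\partial\Omega)$. The characteristic system is

$$
\dot\xi=f'(v),\qquad \dot v=g(s,\xi,v,u_1(s,\xi)).\tag{4}
$$

We use the following standard facts. See [1, 8, 16] for (i) and [9, 18] for (ii).

**Proposition 1.** *Let (A1) and (A2) hold, let $\bar w,w\in W_{ad}$, and put $w_\varepsilon=\bar w+\varepsilon(w-\bar w)$ for $0\le\varepsilon\le1$.*

*(i) There is a unique entropy solution $y(w_\varepsilon)\in C([0,T];L^1(\Omega))\cap L^\infty(0,T;BV(\Omega))$. It is bounded uniformly in $\varepsilon$, and $\|y(t,\cdot;w_\varepsilon)-y(t,\cdot;\bar w)\|_{L^1}\le C\varepsilon$.*

*(ii) For $t>0$ and $x\in\Omega$ we have $y(t,x-)\ge y(t,x+)$. The two backward solutions of (4) with end data $(x,y(t,x\pm))$ satisfy $y(s,\xi(s)-)=y(s,\xi(s)+)=v(s)$ for $s<t$, until they reach $\Gamma$.*

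**Convention 2.** From now on (A1) and (A2) hold and $\bar w\in W_{ad}$ is fixed. Given $w\in W_{ad}$ and $\varepsilon_n\downarrow0$, we put $\delta w=w-\bar w$ and $w_n=\bar w+\varepsilon_n\delta w$. We write $y=y(\bar w)$ and $y_n=y(w_n)$, and similarly for derived quantities. Subsequences are not relabeled. The functions $\delta u_0$, $\delta u_{\mathfrak c}$ are formed from the pieces of $\delta w$ and the switching points of $\bar w$. For $p,d\in\mathbb R^2$ let $p\wedge d=p_1d_2-p_2d_1$.

### 2.2. Structure of the solution

Define

$$
V(t,x)=\int_{\mathfrak a}^xy(t,x')\,dx'-\int_0^tf(y_{\mathfrak a}(s))\,ds,\qquad G(t,x)=\int_{\mathfrak a}^xg(t,x',y,u_1)\,dx'.
$$

Then $V$ is Lipschitz, $V_t+f(V_x)=G$ a.e., and $\frac d{dt}V(t,\mathfrak c)=G(t,\mathfrak c)-f(y_{\mathfrak c})$. By Proposition 1, $G_n\to G$ and $V_n\to V$ uniformly. For the boundary integral in $V_n$ this follows by testing (1) with a cutoff function equal to one near $\mathfrak a$. In the two *strips* of width $\varepsilon_g$ along $\partial\Omega$, characteristics are straight and $G$ does not depend on $x$.

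Let $L$ be the Legendre transform of $f$, and let $b_{\mathfrak c}=f(u_{\mathfrak c})-\min f$. By (A2), $b_{\mathfrak c}$ has a positive lower bound. Every Lipschitz curve $\gamma:[r,t]\to\overline\Omega$ satisfies

$$
V(t,\gamma(t))-V(r,\gamma(r))\le\int_r^t\Big(L(\dot\gamma)+G(s,\gamma)-\sum_{\mathfrak c}b_{\mathfrak c}(s)1_{\{\gamma=\mathfrak c\}}\Big)ds.\tag{5}
$$

Where $\gamma\in\Omega$, the differential form of (5) follows by mollifying $V$ and using the inequalities of Jensen and Fenchel. Almost everywhere on $\{\gamma=\mathfrak c\}$ it follows from (3) and $L(0)=-\min f$.

**Definition 3.** An *arc* is a solution of (4) on $[r,t]$, $r<t$, that starts on $\Gamma$ and satisfies $\xi(s)\in\Omega$ and $y(s,\xi(s)\pm)=v(s)$ for $r<s<t$. A *rest* is a curve $\gamma\equiv\mathfrak c$ on an interval where $f(y_{\mathfrak c})=f(u_{\mathfrak c})$ a.e. A *path* is a curve $\gamma:[0,t]\to\overline\Omega$ with $\gamma(t)\in\Omega$ that consists of finitely many arcs and rests. Adjacent rests are merged.

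Equality holds in (5) along arcs and rests, and hence along paths.

**Lemma 4.** *The following holds for every admissible control.*

*(i) A solution of (4) that starts on $\Gamma$, lies in $\Omega$ on $(r,t)$ and gives equality in (5) is an arc. An arc ending at $(t,x)$ with $x\in\Omega$ satisfies $y(t,x+)\le v(t)\le y(t,x-)$. Two arcs that meet at a time interior to one of them belong to the same solution of (4).*

*(ii) No arc starts at a lateral boundary point where another arc ends.*

*(iii) Every arc ending in $\Omega$ is the last arc of a path.*

*(iv) A sequence of paths for $w_n$, or for $\bar w$, whose end points converge in $(0,T]\times\Omega$ has a subsequence converging piece by piece to a path for $\bar w$. Only pieces whose end time tends to $0$ can disappear.*

*(v) The state $v$ of an arc at the indicated point satisfies*

$$
\begin{aligned}
u_0(x-)&\le v\le u_0(x+)&&\text{if it starts at }(0,x),\\
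f(u_{\mathfrak c}(s+))&\le f(v)\le f(u_{\mathfrak c}(s-))&&\text{if it starts at }(s,\mathfrak c),\\
f(u_{\mathfrak c}(s-))&\le f(v)\le f(u_{\mathfrak c}(s+))&&\text{if it ends at }(s,\mathfrak c)\text{ and a rest follows}.
\end{aligned}\tag{6}
$$

*At a corner, the inequalities whose one-sided limits are defined hold.*

*Proof.* (i) Displace $\xi(s)$ by $h$ and interpolate the displacement linearly over a time interval of length $|h|^{1/2}$, before or after $s$. Then (5) shows that $V(s,\xi(s)+h)-V(s,\xi(s))-v(s)h$ is at most $C|h|^{3/2}$ if $s>r$, and at least $-C|h|^{3/2}$ if $s<t$. This proves the first two assertions and the first line of (6). The third assertion follows from uniqueness for (4).

(ii) Otherwise, cutting the corner between the two arcs by a short chord strictly decreases $\int L(\dot\gamma)$ and leaves $\int G$ unchanged. This contradicts (5).

(iii), (iv) Consider first a limit of arcs whose durations are bounded below. It solves (4), and the increment of $V$ along it equals $\int(L+G)$. By (5) it spends no time on $\partial\Omega$. As it is straight in the strips, it cannot touch $\partial\Omega$ at an interior time. So it is an arc by (i).

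Now let an arc start at $(r,\mathfrak c)$ with $r>0$. Let $s\le r$ be minimal such that $f(y_{\mathfrak c})=f(u_{\mathfrak c})$ a.e. on $(s,r)$. If $s>0$, then (3) provides interior points tending to $(s,\mathfrak c)$ at which $f'(y)$ points outward. The backward arcs from these points cross the strip or reach $t=0$. A subsequence therefore converges to an arc ending at $(s,\mathfrak c)$, and we repeat the construction with this arc.

An arc joining two lateral boundary points crosses a strip, so its duration has a uniform positive lower bound. Hence the construction terminates, and the number of pieces of a path is uniformly bounded. This gives (iii) and the compactness in (iv). By (ii), a rest between two arcs cannot collapse at a positive time.

(v) By (ii) and (iii), an arc starting at $(s,\mathfrak c)$ with $s>0$ is preceded by a rest. Move the departure time by $h$ and keep a later point of the arc in the strip fixed. Since $L(f'(v))-vf'(v)=-f(v)$, the right side of (5) changes by $h\big(f(v)-f(u_{\mathfrak c}(s\pm))\big)+o(h)$, where $\pm$ is the sign of $h$. This change must be nonnegative. For $s=0$ we use only $h>0$. Moving an arrival time gives the same expression with the opposite sign. ∎

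We next label the arcs. Run through $\Gamma$ from $(T,\mathfrak a)$ to $(T,\mathfrak b)$ and attach to each point the value of the datum. At every switching point and at both corners, insert the *segment* of states between the two one-sided values. By (6), every arc starts on the resulting *data curve*, and the state increases along any nontrivial segment from which an arc starts.

Parametrize each smooth piece by a unit interval, affinely in $t$ or $x$. Do the same, affinely in the state, for each segment that is nontrivial for $\bar w$. This gives *labels* $z\in[0,N]$, which for $\bar w$ correspond one-to-one to the points of the data curve. We use the same parametrization for $w_n$. A segment that is trivial for $\bar w$ has length $O(\varepsilon_n)$ for $w_n$, and all its points receive the label of that junction.

For $\bar w$, let $\tau(z)$ be the time of the data point $z$. The function $\tau$ is first nonincreasing and then nondecreasing. Let

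$$P(s,z)=(\Xi(s,z),Y(s,z)),\qquad s\in[0,T],$$

be the solution of (4) through that data point. Let $D(s,z)$ be its derivative in the direction $\delta w$ at fixed label. It is linear and bounded in $\delta w$. The map $P$ is continuous, and $P_z$ and $D$ are continuous up to the ends of each unit interval.

If arcs $(\xi_n,v_n)$ for $w_n$ have labels $z_n\to z$, and if $\bar z_n\to z$, then along a subsequence and uniformly in $s$,

$$
(\xi_n,v_n)(s)-P(s,\bar z_n)=(z_n-\bar z_n)\big(p(s)+o(1)\big)+\varepsilon_n\big(d(s)+o(1)\big).\tag{7}
$$

Here $d$ is a convex combination of $D(\cdot,z\pm)$, and $p=\sum_\pm\lambda^\pm P_z(\cdot,z\pm)$. The weights $\lambda^\pm$ are the limiting proportions of the interval between $z_n$ and $\bar z_n$ on the two sides of $z$. They are arbitrary convex weights if $z_n=\bar z_n$.

We call $z$ *alive at* $t$ if $P(\cdot,z)|_{[\tau(z),t]}$ is an arc ending in $\Omega$. Since arcs do not cross, such labels are ordered like their positions. Let $S(t,x)$ be the compact set of labels of arcs ending at $(t,x)$, with least and greatest elements $z^-(t,x)$ and $z^+(t,x)$. On this set $Y(t,\cdot)$ is strictly decreasing, and $Y(t,z^\pm)=y(t,x\pm)$. If arcs converge as in Lemma 4(iv), so do their labels.

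**Lemma 5.** *Let $z$ be alive at $t$ and let $\tau(z)<s<t$.*

*(i) We have $\Xi_z(s,z\pm)>0$, and all labels near $z$ are alive at $s$. Moreover $\Xi_z(t,z\pm)\ge0$, with equality only if $Y_z(t,z\pm)<0$.*

*(ii) Let $\theta\in\mathbb R$ and $\bar z_n\to z$. For large $n$, the quotients*

$$\varepsilon_n^{-1}\big(y_n(s,\Xi(s,\bar z_n)+\varepsilon_n\theta)-Y(s,\bar z_n)\big)$$

*are bounded by a constant independent of the sequence $(\bar z_n)$. If $|\bar z_n-z|/\varepsilon_n\to\infty$, they equal $\big(\Xi_z^{-1}P_z\wedge(D-(\theta,0))\big)(s,\bar z_n)+o(1)$. Either one-sided limit of $y_n$ may be used.*

*Proof.* (i) By Lemma 4(i), $S(s,\Xi(s,z))=\{z\}$. Points tending to $\Xi(s,z)$ from one side therefore have labels tending to $z$ from the same side. Hence $\Xi_z(s,z\pm)\ge0$ for all $s\in(\tau(z),t)$. Now $P_z(\cdot,z\pm)$ is a nonzero solution of a linear system with $\partial_s\Xi_z=f''(Y)Y_z$, so $\Xi_z$ changes sign at each of its zeros. This gives the sign assertions. In particular, $\Xi(s,\cdot)$ is injective near $z$. For $z'$ close to $z$, the arc ending at $(s,\Xi(s,z'))$ must therefore have label $z'$.

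(ii) The arcs for $w_n$ ending at the given points have labels $z_n\to z$. The first component of (7) gives $(z_n-\bar z_n)/\varepsilon_n\to(\theta-d_1)/p_1$. By the second, the quotients tend to $p\wedge(d-(\theta,0))/p_1$. If $|\bar z_n-z|/\varepsilon_n\to\infty$, then $z_n$ and $\bar z_n$ lie on the same side of $z$, which identifies $p$ and $d$. ∎

### 2.3. Sensitivity of the solution

After a label has been absorbed by a shock, we let it travel with the shock. Put $X(s,z)=\sup\{x\in\Omega:z^-(s,x)\le z\}$, with $\sup\emptyset=\mathfrak a$. For $x\in\Omega$, ordering and compactness of arcs give

$$
X(s,z)=x\iff z^-(s,x)\le z\le z^+(s,x),\tag{8}
$$

and in this case $\tau(z)<s$. Set

$$
B(s,x)=\int_0^1g_y\big(s,x,\lambda y(s,x-)+(1-\lambda)y(s,x+),u_1\big)\,d\lambda,\qquad c=g_u(\cdot,y,u_1)\,\delta u_1.
$$

For a.e. $z$, define the *sensitivity density* $e$ by

$$
\partial_se=B(s,X)\,e+1_{\{z\text{ alive at }s\}}\,c(s,\Xi)\,\Xi_z,\qquad e(0,z)=(P_z\wedge D)(0,z).\tag{9}
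$$

It is linear and bounded in $\delta w$. Liouville's formula shows that $e=P_z\wedge D$ as long as $z$ is alive. This Wronskian is constant for $s\le\tau(z)$. Evaluating it at $s=\tau(z)$ gives, with differentials taken along the data curve,

$$
e(0,z)\,dz=\begin{cases}
\delta u_0\,dx&\text{on smooth initial pieces},\\
-\delta x_j^0\,dv&\text{on the segment at }x_j^0,\\
-f'(u_{\mathfrak c})\,\delta u_{\mathfrak c}\,dt&\text{on smooth boundary pieces},\\
\delta t_j^{\mathfrak c}\,f'(v)\,dv&\text{on the segment at }t_j^{\mathfrak c},\\
0&\text{on corner segments}.
\end{cases}\tag{10}
$$

The integrating factor $\exp\int_s^tB(\varrho,X(\varrho,z))\,d\varrho$ of (9) plays the role of the adjoint state. It remains to account for labels that leave the domain.

**Definition 6.** Suppose that an arc $z$ of a path for $\bar w$ ends at $(s,\mathfrak c)$ with state $v$. By (6), exactly one label $\hat z$ located at $(s,\mathfrak c)$ has flux $f(v)$. The open interval between $z$ and $\hat z$ is an *exit interval* of the path, with exit time $s$.

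Let $z^1<z^2$ be alive at $t$. A *funnel* with ends $z^1,z^2$ is a set $Z$ obtained by choosing paths on $[0,t]$ with last arcs $z^1$ and $z^2$ and removing all their exit intervals from $[z^1,z^2]$.

If both arcs start at $t=0$, then $Z=[z^1,z^2]$. Several funnels with the same ends can occur when a shock touches the boundary and returns.

**Lemma 7.** *A label $z'$ in an exit interval with exit time $s$ is not alive at any later time.*

*Proof.* We have $\tau(z')\le s$. If $\tau(z')=s$, an arc with label $z'$ contradicts Lemma 4(ii). If $\tau(z')<s$, such an arc lies between the exiting arc and the boundary, so it cannot remain in $\Omega$ at time $s$. ∎

**Definition 8.** Let $q(x,v)=1_{[a,b]}(x)\psi(v,y_d(x))$. A *terminal weight* $\pi$ on $[z^-(T,a),z^+(T,b)]$ is constructed as follows. If $S(T,x)=\{z\}$, put $\pi(z)=q_v(x,Y(T,z))$. At each shock point $x\in[a,b]$, choose a finite chain $z^-(T,x)=z_0<\dots<z_l=z^+(T,x)$ in $S(T,x)$ and a sign for each link, and put

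$$
\pi=\frac{q(x\pm,Y(T,z_i))-q(x\pm,Y(T,z_{i+1}))}{Y(T,z_i)-Y(T,z_{i+1})}\quad\text{on }(z_i,z_{i+1}).
$$

Let $\mathcal J\subset W^*$ be the weak\* closed convex hull of the functionals

$$\delta w\mapsto R'(\bar w)\delta w+\int_Z\pi(z)\,e(T,z)\,dz,$$

where $\pi$ is a terminal weight and $Z$ is a funnel with ends $z^-(T,a)$ and $z^+(T,b)$.

The set $\mathcal J$ is weak\* compact. The weight is unique if $q$ is continuous at each shock point and only two arcs end there. It then agrees with the adjoint end datum in [17, Theorem 16].

**Theorem 9 (Sensitivity).** *There are a subsequence of $(w_n)$ and a function $\Phi(t,z)$, defined for $z$ alive at $t$ and continuous in $z$, with the following properties.*

*(i) Let $(t_n,x_n)\to(t,x)\in(0,T]\times\Omega$ and $\theta\in\mathbb R$. Along any further subsequence, let arcs for $w_n$ ending at $(t_n,x_n+\varepsilon_n\theta)$ have labels tending to $z$. Let labels in $S(t_n,x_n)$ tend to $\bar z$. Then $\Delta_n=\big(V_n(t_n,x_n+\varepsilon_n\theta)-V(t_n,x_n)\big)/\varepsilon_n$ satisfies*

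$$\Phi(t,z)+\theta Y(t,z)\le\liminf\Delta_n\le\limsup\Delta_n\le\Phi(t,\bar z)+\theta Y(t,\bar z).$$

*(ii) For $z^1<z^2$ alive at $t$, there is a funnel $Z$ with these ends such that*

$$\Phi(t,z')-\Phi(t,z)=\int_{Z\cap[z,z']}e(t,\cdot)$$

*for all $z<z'$ in $[z^1,z^2]$ that are alive at $t$.*

*(iii) $\limsup\,(J(w_n)-J(\bar w))/\varepsilon_n\le\max_{j\in\mathcal J}j(\delta w)$.*

The proof is given in Appendix A.

## 3. The optimal control problem

### 3.1. Linearization of the state constraints

Let $K$ be the disjoint union of $K^+$ and $K^-$, and put $\sigma=\pm1$ on $K^\pm$. A point $k=(t,x,v)\in K$ is *active* if $y(t,x+)\le v\le y(t,x-)$. This means that it lies on the graph of $y(t,\cdot)$ with the jumps filled in.

**Definition 10.** We associate with $k=(t,x,v)$ the following pairs $(\ell,\nu)\in W^*\times\mathbb R^2$.

(a) For $z\in S(t,x)$ with $Y(t,z)=v$, and signs $\iota,\iota'\in\{+,-\}$, the *characteristic pair*

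$$\ell(\delta w)=P_z(t,z\iota)\wedge D(t,z\iota'),\qquad\nu=(-Y_z,\Xi_z)(t,z\iota).$$

(b) For $z^1<z^2$ in $S(t,x)$ with $Y(t,z^1)\ge v\ge Y(t,z^2)$, and a funnel $Z$ with these ends, the *shock pair*

$$\ell(\delta w)=\frac1{z^2-z^1}\int_Ze(t,z)\,dz,\qquad\nu=\Big(\frac{Y(t,z^1)-Y(t,z^2)}{z^2-z^1},\,0\Big).$$

Let $\mathcal L(k)$ be the weak\* closed convex hull of these pairs.

The set $\mathcal L(k)$ is nonempty exactly if $k$ is active. The vector $\nu$ is a normal to the filled graph, and $\ell$ describes a displacement in that direction. At regular points, a characteristic pair gives $\Xi_z$ times the usual sensitivity of $y$. This product stays bounded when a shock forms.

Let $\mathcal A\subset K\times W^*\times\mathbb R^2$ be the closure of the set of all triples $(k,\ell,\nu)$ arising in (a) and (b), where $W^*$ carries the weak\* topology. The pairs are uniformly bounded, so $\mathcal A$ is compact and metrizable.

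**Lemma 11.** *If $(k,\ell,\nu)\in\mathcal A$, then $(\ell,\nu)$ is a shock pair at $k$ or a convex combination of characteristic pairs at $k$.*

*Proof.* Limits of characteristic pairs are characteristic pairs, by Lemma 4(iv) and the piecewise continuity of $P_z$ and $D$. Consider shock pairs at $k_n\to k$ with ends $z_n^i\to z^i$.

Suppose that $z^1<z^2$. We may assume that the defining paths converge. The exit intervals of arcs that do not disappear then converge to those of the limit paths. If an exiting arc disappears, its exit interval converges to part of a corner segment. Along this segment the state decreases, because the arc moves toward the boundary while the boundary datum is of inflow type. No arc starts there, so $e\equiv0$ on the segment by (9) and (10). Since $e$ is Lipschitz in time, the limit is a shock pair.

Suppose that $z^1=z^2=z$, and fix $s\in(\tau(z),t)$. For large $n$, all labels in $[z_n^1,z_n^2]$ are alive at $s$ by Lemma 5. By Lemma 7 the funnel is this whole interval. On it, $e(t_n,\cdot)=(P_z\wedge D)(s,\cdot)+O(t_n-s)$. Let $n\to\infty$ and then $s\uparrow t$. This gives $\ell=\sum_\pm\lambda^\pm(P_z\wedge D)(t,z\pm)$ with convex weights $\lambda^\pm$. Since $\Xi(t_n,z_n^1)=\Xi(t_n,z_n^2)$, the vector $\nu_n$ is the mean of $(-Y_z,\Xi_z)(t_n,\cdot)$ over the same interval. It therefore converges to the combination with the same weights. ∎

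**Lemma 12.** *Let $(w_n)$ be a subsequence of the sequence from Theorem 9, let $\chi\in\mathbb R^2$, and let $k=(t,x,v)\in K$. Suppose that $(t_n,x_n,\beta_n)\to k$ and*

$$
y(t_n,x_n+)\le\beta_n,\qquad y_n\big(t_n,(x_n+\varepsilon_n\chi_1)-\big)\ge\beta_n+\varepsilon_n\chi_2+o(\varepsilon_n).
$$

*Then some characteristic pair or shock pair at $k$ satisfies $\ell(\delta w)\ge\nu\cdot\chi$.*

*Proof.* Let $(\bar\xi_n,\bar v_n)$ and $(\xi_n,v_n)$ be the arcs for $\bar w$ and $w_n$ that carry these two states. We may assume that their labels converge, $\bar z_n\to\bar z$ and $z_n\to z$. Then $z,\bar z\in S(t,x)$ and $Y(t,z)\ge v\ge Y(t,\bar z)$.

*Case 1: $z\ne\bar z$.* Then $z<\bar z$, and Theorem 9(i) gives

$$\Phi(t,\bar z)-\Phi(t,z)\ge\chi_1\big(Y(t,z)-Y(t,\bar z)\big).$$

Theorem 9(ii) provides the required shock pair.

In the remaining cases $z=\bar z$. Put $\rho_n=\bar z_n-z_n$. By (7),

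$$
\begin{aligned}
\varepsilon_n\big(d_1(t)-\chi_1\big)&=\rho_np_1(t)+o(|\rho_n|+\varepsilon_n),\\
\varepsilon_n\big(d_2(t)-\chi_2\big)&\ge\rho_np_2(t)+o(|\rho_n|+\varepsilon_n).
\end{aligned}\tag{11}
$$

*Case 2: $\rho_n/\varepsilon_n$ has a finite accumulation point.* Since $p_1(t)\ge0$, (11) yields $p(t)\wedge(d(t)-\chi)\ge0$. The left side is a convex combination of the numbers $\ell(\delta w)-\nu\cdot\chi$ for the four characteristic pairs. One of these is therefore nonnegative.

*Case 3: $|\rho_n|/\varepsilon_n\to\infty$.* The first line of (11) gives $p_1(t)=0$. Hence $p_2(t)<0$ by Lemma 5(i), and the second line gives $\rho_n>0$. Fix $s_0\in(\tau(z),t)$ such that $p_2<0$ on $[s_0,t]$. For large $n$, (7) gives $v_n>\bar v_n$ on $[s_0,t_n]$. The curves $\xi_n$ and $\bar\xi_n+\varepsilon_n\chi_1$ meet at time $t_n$. For $s_0\le s<t_n$ they therefore bound a nonempty interval

$$I_n(s)=\big(\xi_n(s),\ \bar\xi_n(s)+\varepsilon_n\chi_1\big),\qquad |I_n(s)|\le C\rho_n.$$

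Here and below, $C$ does not depend on $s_0$ or $n$.

Let $\tilde y_n(s,x)=y(s,x-\varepsilon_n\chi_1)$. Near these intervals $\tilde y_n$ is an entropy solution, and its source differs from that of $y_n$ by at most $C(|y_n-\tilde y_n|+\varepsilon_n)$. Denote by $M$, $M_+$ and $M_{\rm abs}$ the integrals over $I_n(s)$ of $y_n-\tilde y_n$, of its positive part, and of its modulus. We integrate the difference of the two equations, and Kružkov's inequality [14] for the positive part, between the curves. This gives

$$
\dot M\le C(M_{\rm abs}+\varepsilon_n\rho_n),\qquad\dot M_+\le C(M_++\varepsilon_n\rho_n).\tag{12}
$$

Indeed, the left and right boundary terms for $M$ are

$$f(y_n)-f(\tilde y_n)-f'(y_n)(y_n-\tilde y_n)\quad\text{and}\quad f'(\tilde y_n)(y_n-\tilde y_n)-f(y_n)+f(\tilde y_n).$$

Both are nonpositive by convexity. For $M_+$ they are multiplied by $1_{\{y_n>\tilde y_n\}}$.

At time $s_0$ substitute $x=\Xi(s_0,z')+\varepsilon_n\chi_1$. Then $z'$ runs from $z_n+O(\varepsilon_n)$ to $\bar z_n$. Put $E^\pm=P_z(\cdot,z\pm)\wedge\big(D(\cdot,z\pm)-(\chi_1,0)\big)$. Rescaling the interval to unit length, we obtain from Lemma 5(ii) and dominated convergence that

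$$
\frac{M(s_0)}{\varepsilon_n\rho_n}\to\sum_\pm\lambda^\pm E^\pm(s_0),\qquad\frac{M_{\rm abs}(s_0)}{\varepsilon_n\rho_n}\to\sum_\pm\lambda^\pm|E^\pm(s_0)|\le C.\tag{13}
$$

Thus $M_+\le C\varepsilon_n\rho_n$ on $[s_0,t_n]$ for large $n$. Since $M(t_n)=0$, (12) also gives

$$-M(s)\le C\int_s^{t_n}(M_{\rm abs}+\varepsilon_n\rho_n)\,ds'.$$

As $M_{\rm abs}=2M_+-M$, Gronwall's lemma applied backward in time yields $M_{\rm abs}\le C\varepsilon_n\rho_n$. Consequently $M(s_0)\ge-C(t_n-s_0)\varepsilon_n\rho_n$.

Insert this in (13) and let $s_0\uparrow t$ to get $\sum_\pm\lambda^\pm E^\pm(t)\ge0$. Because $p_1(t)=0$, this is the inequality

$$\sum_\pm\lambda^\pm P_z(t,z\pm)\wedge\big(D(t,z\pm)-\chi\big)\ge0.$$

Again one of the characteristic pairs has the asserted property. ∎

### 3.2. First order necessary optimality conditions

We call $k\in K^\pm$ *smooth* if, near $k$, the set $K^\pm$ coincides with $\{(t,x,\beta(t,x)):t\in\mathcal T\}$, where $\mathcal T$ is closed and $\beta,\beta_x$ are continuous. The smooth points form a relatively open, possibly empty set $K_0\subset K$. The slope $\beta_x(k)$ is continuous on $K_0$.

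**Theorem 13.** *Let (A1) and (A2) hold, let $K^\pm\subset(0,T]\times\Omega\times\mathbb R$ be compact, and let $\bar w$ be a local solution of (P). Then there exist*

- *$\lambda_0\ge0$ and $j\in\mathcal J$,*
- *a nonnegative Radon measure $\mu$ on $K$, concentrated on the active points, with $\lambda_0+\mu(K)=1$,*
- *a weak\* measurable selection $(\ell_k,\nu_k)\in\mathcal L(k)$, defined $\mu$-a.e.,*

*such that*

$$
\lambda_0\,j(w-\bar w)+\int_K\sigma(k)\,\ell_k(w-\bar w)\,d\mu(k)\ge0\qquad\text{for all }w\in W_{ad},\tag{14}
$$

$$
\nu_k\cdot(1,\beta_x(k))=0\qquad\text{for }\mu\text{-a.e. }k\in K_0.\tag{15}
$$

*Moreover, $\lambda_0>0$ if some $\tilde w\in W_{ad}$ satisfies*

$$
\sigma(k)\,\ell(\tilde w-\bar w)<0\quad\text{for all characteristic and shock pairs at all active }k.\tag{CQ}
$$

*Proof.* For $\kappa\in C_c(K_0)$, put $\chi_\kappa=\kappa\,(1,\beta_x)$ on $K_0$ and $\chi_\kappa=0$ elsewhere. On the compact disjoint union of $\mathcal J$ and $\mathcal A$, define the continuous functions

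$$F_{w,\kappa}(j)=j(w-\bar w),\qquad F_{w,\kappa}(k,\ell,\nu)=\sigma(k)\big(\ell(w-\bar w)-\nu\cdot\chi_\kappa(k)\big).$$

We claim that no $F_{w,\kappa}$ with $w\in W_{ad}$ is negative everywhere.

Suppose otherwise, and take the sequence $w_n$ from Theorem 9. By part (iii), $J(w_n)<J(\bar w)$ for large $n$, so $w_n$ violates (2). The reflection $(x,y)\mapsto(-x,-y)$ preserves our assumptions, exchanges $K^+$ and $K^-$, and changes the sign of $\ell-\nu\cdot\chi$. We may therefore assume that there are $(t_n,x_n',v_n')\in K^+$, converging to some $k$, with $y_n(t_n,x_n'-)\ge v_n'$.

Let $\chi=\chi_\kappa(k)$. There are points

$$(t_n,x_n,\beta_n)=\big(t_n,\ x_n'-\varepsilon_n\chi_1,\ v_n'-\varepsilon_n\chi_2+o(\varepsilon_n)\big)\in K^+.$$

If $k\in K_0$, they are obtained by moving along the graph of $\beta$. Otherwise $\chi=0$. Feasibility of $\bar w$ gives $y(t_n,x_n+)\le\beta_n$. Lemma 12 now provides a point of $\mathcal A$ where $F_{w,\kappa}\ge0$. This contradiction proves the claim.

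The functions $F_{w,\kappa}$ form a convex set that does not meet the open cone of negative functions. By the theorems of Hahn–Banach and Riesz, there is a probability measure $\omega$ with $\int F_{w,\kappa}\,d\omega\ge0$ for all $w$ and $\kappa$.

Let $\lambda_0=\omega(\mathcal J)$. Let $j$ be the barycenter of $\lambda_0^{-1}\omega|_{\mathcal J}$, or any element of $\mathcal J$ if $\lambda_0=0$. Disintegrate $\omega|_{\mathcal A}$ with respect to its marginal $\mu$ on $K$, and let $(\ell_k,\nu_k)$ be the barycenters of the conditional measures. By Lemma 11, $\mu$-a.e. $k$ is active and $(\ell_k,\nu_k)\in\mathcal L(k)$.

The choice $\kappa=0$ gives (14). The choice $w=\bar w$ with arbitrary $\kappa$ gives (15). Finally, (CQ), Lemma 11 and compactness imply $\max_{\mathcal A}F_{\tilde w,0}<0$ whenever $\mathcal A\neq\emptyset$. This excludes $\lambda_0=0$. ∎

The next result verifies (CQ) in a situation comparable to [17, Theorem 29]. It allows any source satisfying (A1) and any compact $K^+$. We write $[u]=u(\cdot-)-u(\cdot+)$.

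**Proposition 14.** *Let $K^-=\emptyset$, and suppose that no arc starting on a nontrivial corner segment ends at the location $(t,x)$ of an active point. Suppose that some $\delta w\in W_{ad}-\bar w$ has the following properties:*

- *all pieces $\delta u_j^0$ and $\delta u_j^{\mathfrak c}$ are negative, and $\delta u_1=0$;*
- *$[u_0]\,\delta x_j^0<0$ and $[u_{\mathfrak c}]\,\delta t_j^{\mathfrak c}<0$ at switching points with nonzero jump;*
- *the other switching points are not moved.*

*Then (CQ) holds.*

*Proof.* By (10), $e(0,\cdot)$ vanishes on corner segments. On all other pieces it is negative, including its one-sided limits. At a junction with trivial segment, $D(\tau,z\pm)=(0,\delta u^\pm)$ and $\Xi_z(\tau,z\pm)>0$, so all four Wronskians in Definition 10(a) are initially negative. At other junctions $D$ is continuous.

Since $c=0$, these signs are preserved in time. This settles the characteristic pairs. A funnel contains a right neighborhood of $z^1$ by Lemmas 5 and 7, so shock pairs also satisfy $\ell(\delta w)<0$. ∎

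**Remark 15 (The nondegenerate case).** Let $K=K^+$ be the graph of $\beta\in C^1([a,b])$ at $t=T$. Assume (ND) and the structure of [17, Theorem 14]: $y(T,\cdot;w)$ consists of pieces $Y_i(x;w)$ separated by points $x_i(w)$, all of class $C^1$. Assume also that $J$ is differentiable.

In the proof above, $\mathcal J$ may then be replaced by $\{J'(\bar w)\}$. By (18) below, the funnel integral at a shock may be replaced by $[y]\,x_i'(\bar w)\delta w$. Up to positive factors, the characteristic and shock pairs become

$$\big(\partial_wY_i,\ (-\partial_xY_i,1)\big)\qquad\text{and}\qquad\big(x_i'(\bar w),\ (1,0)\big).$$

Condition (15) fixes their ratio. Hence $\nu_{k,2}>0$, and

$$
\frac{\ell_k}{\nu_{k,2}}=\begin{cases}\partial_wY_i&\text{at regular points},\\ \partial_wY_i+\partial_x(Y_i-\beta)\,x_i'(\bar w)&\text{at }x_i(\bar w),\end{cases}
$$

where $Y_i$ is the piece to the left of $x_i$. At a rarefaction edge the second formula follows from $\ell_k=\nu_k\cdot D$. With the measure $\nu_{k,2}\,\mu$, (14) is the inequality of [17, Corollary 26], which is equivalent to that of [17, Theorem 24]. Robinson's condition, in the form of [17, Lemma 28], excludes $\lambda_0=0$.

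The convention $y(t,x)=y(t,x-)$ of [17] makes no difference, since our proof uses only the inequality $y_n(t_n,x_n'-)\ge v_n'$ for an infeasible control.

**Example 16.** Let $f(y)=y^2/2$, $g=0$, $T=1$, $\Omega=(-5,5)$, $u_{\mathfrak a}=3$ and $u_{\mathfrak b}=-1/2$. Let $u_0$ take the values $3,2,1$, with switching points $p_1-5/2$ and $p_2-3/2$. Only $p\in[-1/4,1/4]^2$ is controlled. Take

$$\psi=0,\qquad R=\tfrac12(p_1-1)^2+\tfrac12(p_2-3)^2,\qquad K=K^+=\{1\}\times[0,1]\times\{3/2\}.$$

At time $1$ the shocks are at $p_1$ and $p_2$ if $p_1\le p_2$. Otherwise they have merged into one shock at $(p_1+p_2)/2$. So (2) means $p_2\le0$ and $p_1+p_2\le0$. The solution is $p=0$, and this remains true under small changes of $R$. The shocks then merge at $(1,0)$, so (ND) fails.

There is one active point, and it has no characteristic pair. Up to positive factors, its shock functionals are $\delta p_1+\delta p_2$ and $\delta p_2$. Condition (CQ) holds, and (14) is realized by

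$$R'(0)\delta p+(\delta p_1+\delta p_2)+2\,\delta p_2=0.$$

Neither functional suffices alone. In particular, the rule would be false if it used only the sensitivity of the merged shock.

## 4. Conclusion and possible extensions

Under (A1) and (A2), every local solution of (P) satisfies a multiplier rule, whatever its shock structure and for arbitrary compact constraint sets in $(0,T]\times\Omega\times\mathbb R$. The rule is normal under (CQ), and it reduces to that of [17] in the differentiable case.

We have not studied the convergence of Moreau–Yosida multipliers, which is proved in [17] under (ND). This would require a version of Lemma 11 in which the reference control varies. Our arguments also do not cover nonconvex fluxes or systems, since they rest on (5).

## Appendix A. Proof of Theorem 9

Put $\varphi_n=(V_n-V)/\varepsilon_n$ and $h_n=\partial_x(G_n-G)/\varepsilon_n$. By Proposition 1, $\partial_x\varphi_n$ and $h_n$ are bounded in $L^1(\Omega)$, uniformly in time. We choose the subsequence so that $h_n$ converges weakly\* to a measure $h$ on $[0,T]\times\overline\Omega$. Then $|h|([s,t]\times\overline\Omega)\le C(t-s)$.

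**Step 1: The source along a path.** Let $\gamma$ be a path for $\bar w$ on $[0,t]$. For $0<s<t$ we have

$$\lim_{r\downarrow0}\limsup_n\int_{|x-\gamma(s)|<r}|h_n(s,x)|\,dx=0.$$

On arcs this follows from Lemma 5(ii), and on $\partial\Omega$ from (A1). By the reverse Fatou lemma and dominated convergence, it remains true after integration in $s$. Thus $h$ does not charge the graph of $\gamma$, and whenever $\gamma_n\to\gamma$ uniformly,

$$
\frac1{\varepsilon_n}\int_0^t(G_n-G)(s,\gamma_n(s))\,ds\to H(\gamma):=h\big(\{(s,x):s<t,\ x<\gamma(s)\}\big).\tag{16}
$$

**Step 2: First variation of the action.** For a Lipschitz curve $\zeta$ on $[0,t]$, let $A(\zeta)$ be $V(0,\zeta(0))$ plus the integral in (5). Define $A_n$ in the same way for $w_n$. We deform curves near $\gamma$ so that they follow the switching points.

Choose a smooth function $\vartheta$ that equals $\delta t_j^{\mathfrak c}$ near each $t_j^{\mathfrak c}$ with $\gamma(t_j^{\mathfrak c})=\mathfrak c$. Let it be supported in small neighborhoods of these times, on which $\gamma$ stays inside the strip. If $\gamma(0)=x_j^0$, choose a smooth $\eta$ that equals $\delta x_j^0$ near $0$ and is supported close to $0$. Otherwise let $\eta=0$. Define $\zeta^\varepsilon$ by

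$$\zeta^\varepsilon(s+\varepsilon\vartheta(s))=\zeta(s)+\varepsilon\eta(s).$$

For $\zeta$ near $\gamma$ and small $\varepsilon$, this deformation is invertible, fixes the end point, and does not change $\int G_n(s,\zeta)\,ds$.

Let $\zeta_n\to\gamma$ uniformly, with derivatives and boundary indicators converging boundedly a.e. Let $F$ equal $f(v)$ on the arcs of $\gamma$ and $f(u_{\mathfrak c})$ on its rests. A change of variables and (16) show that $(A_n(\zeta_n^{\varepsilon_n})-A(\zeta_n))/\varepsilon_n$ converges to

$$
A'(\gamma)=\delta U-v(0)\eta(0)-\int_0^t\dot\vartheta F\,ds-\sum_{\mathfrak c}\int_{\{\gamma=\mathfrak c\}}f'(u_{\mathfrak c})(\vartheta\dot u_{\mathfrak c}+\delta u_{\mathfrak c})\,ds+H(\gamma).
$$

Here $\dot u_{\mathfrak c}$ is the piecewise derivative, and $\delta U$ is the derivative of $V(0,\gamma(0)+\varepsilon\eta(0);w_\varepsilon)$ at $\varepsilon=0$.

By (6), $F$ can jump only at switching times. After integration by parts, the terms containing $\vartheta$ become $\sum\delta t_j^{\mathfrak c}\big(F(t_j^{\mathfrak c}+)-F(t_j^{\mathfrak c}-)\big)$. Let $\Theta$ be the primitive of $e(0,\cdot)$ that vanishes at the labels of $(0,\mathfrak a)$. By (10), the first two terms of $A'(\gamma)$ equal the value of $\Theta$ at the label where $\gamma$ starts. Each rest contributes the increment of $\Theta$ over the labels it passes. Hence

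$$
A'(\gamma)=\Theta(z)+\sum_i\big(\Theta(z_i)-\Theta(\hat z_i)\big)+H(\gamma),\tag{17}
$$

where $z$ is the last arc, the $z_i$ are the earlier arcs, and $\hat z_i$ is as in Definition 6.

For every path $\gamma$ ending at $(t,x)$ we have $\varepsilon_n\varphi_n(t,x)\le A_n(\gamma^{\varepsilon_n})-A(\gamma)$. Conversely, let paths $\gamma_n$ for $w_n$ ending at $(t,x)$ converge to $\gamma$ along a subsequence. Write $\gamma_n=\zeta_n^{\varepsilon_n}$. Then $\varepsilon_n\varphi_n(t,x)\ge A_n(\gamma_n)-A(\zeta_n)$. With Lemma 4(iv) we conclude that

$$\varphi_n(t,x)\to\varphi(t,x):=\min\{A'(\gamma):\gamma\text{ a path ending at }(t,x)\}.$$

**Step 3: Proof of (i).** Let $\Phi(t,z)$ be the infimum of $A'$ over the paths on $[0,t]$ with last arc $z$. For $\tau(z)<s<t$, their restrictions to $[0,s]$ are exactly the paths ending at $(s,\Xi(s,z))$. Restriction changes $A'$ by an amount $O(t-s)$ that is the same for all of them. So the infimum is attained, and $|\Phi(t,z)-\Phi(s,z)|\le C(t-s)$.

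By Lemma 5(ii), $\varphi_n(s,x_n')\to\Phi(s,z)$ whenever $x_n'\to\Xi(s,z)$. In particular, $\Phi(s,\cdot)$ is continuous at $z$. Letting $s\uparrow t$ shows the same for $\Phi(t,\cdot)$.

In the setting of (i), let $\bar\xi_n$ be the arcs for $\bar w$, and fix $s\in(\tau(\bar z),t)$. Apply (5) for $w_n$ to the curve $\bar\xi_n+\varepsilon_n\theta(\cdot-s)/(t_n-s)$ on $[s,t_n]$. Since $L'(f'(v))=v$, we get

$$\Delta_n\le\varphi_n(s,\bar\xi_n(s))+\theta Y(t,\bar z)+C(t-s)+o(1).$$

Let $n\to\infty$ and then $s\uparrow t$ to obtain the upper bound. The lower bound follows by exchanging the roles of the two controls.

**Step 4: Integral functionals.** Fix $t>0$. By (i),

$$
\frac{V_n(t,x+\varepsilon_n\theta)-V(t,x)}{\varepsilon_n}\to\Psi_x(\theta):=\min_{z\in S(t,x)}\big(\Phi(t,z)+\theta Y(t,z)\big).\tag{18}
$$

Moreover, every limit of labels of arcs for $w_n$ ending at $(t,x+\varepsilon_n\theta)$ is a minimizer. Therefore $y_n(t,x+\varepsilon_n\theta)\to\Psi_x'(\theta)$ for a.e. $\theta$.

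As $\theta\to\pm\infty$, the minimizers tend to $z^\pm(t,x)$, and $\Psi_x(\theta)-\theta y(t,x\pm)$ increases to $\Phi(t,z^\pm(t,x))$. This limit equals $\varphi(t,x\pm)$ by continuity of $\Phi$. Let $m_t=\partial_x\varphi(t,\cdot)$, a measure bounded uniformly in $t$.

Let $q$ be the integrand of Definition 8, or a function with $q,q_v$ continuous and with compact $x$-support in $\Omega$. Given $\delta>0$, choose a finite partition $(x_i)$ of a compact interval containing the $x$-support, with the following property. The oscillation of $q_v$ is at most $\delta$ on $(x_{i-1},x_i)\times O_i$, where the open interval $O_i$ contains the closure of the range of $y(t,\cdot)$ on $(x_{i-1},x_i)$. This is possible because $y(t,\cdot)$ and $y_d$ have bounded variation. Let $q_i$ be a value of $q_v$ on that set. We claim that

$$
\limsup_n\Big|\int_\Omega\frac{q(x,y_n(t,x))-q(x,y(t,x))}{\varepsilon_n}\,dx-\sum_iq_i\,m_t\big((x_{i-1},x_i)\big)-\sum_iQ(x_i)\Big|\le C\delta,\tag{19}
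$$

where, with $\pm$ the sign of $\theta$,

$$Q(x)=\int_{\mathbb R}\big(q(x\pm,\Psi_x'(\theta))-q(x\pm,y(t,x\pm))\big)\,d\theta.$$

This integral converges absolutely by the monotone limits just noted.

To prove (19), cut out the windows $|x-x_i|\le\Lambda\varepsilon_n$. Their contributions converge to the integrals $Q(x_i)$ restricted to $[-\Lambda,\Lambda]$. Between two windows, the labels for $w_n$ lie between those at the window ends. By compactness of arcs, $y_n$ therefore takes values in $O_i$ there, if first $\Lambda$ and then $n$ is large. The contribution of this part is $q_i$ times the increment of $\varphi_n$, with an error at most $\delta\int|\partial_x\varphi_n|$. By (18), the increment tends to $m_t((x_{i-1},x_i))$ as $n\to\infty$ and then $\Lambda\to\infty$. This proves (19).

Suppose that $S(t,x)$ is finite. Then $\Psi_x$ is piecewise affine, and its slopes $v_l=Y(t,z_l)$ belong to a chain $(z_l)$ from $z^-$ to $z^+$. Its kinks $\theta_l$ satisfy $\theta_l(v_l-v_{l+1})=\Phi(t,z_{l+1})-\Phi(t,z_l)$. Hence, with $\pm$ the sign of $\theta_l$,

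$$
Q(x)=\sum_l\frac{q(x\pm,v_l)-q(x\pm,v_{l+1})}{v_l-v_{l+1}}\big(\Phi(t,z_{l+1})-\Phi(t,z_l)\big).\tag{20}
$$

In general, $Q(x)$ is a limit of such sums. To see this, take the minimum in (18) over increasing finite subsets of $S(t,x)$ that contain $z^\pm$ and have dense union. The resulting concave functions decrease to $\Psi_x$, so their derivatives converge a.e. They lie above $\Psi_x$ and have the same asymptotes, so the tails of the integrals are uniformly small.

**Step 5: Identification of $h$.** There are at most countably many points $(t,x)$ at which $S(t,x)$ contains three labels $z_1<z_2<z_3$. Indeed, assign to such a point a rational number in $(z_1,z_2)$ and one in $(z_2,z_3)$. Suppose that a point $(t',x')$ with $t'\le t$ receives the same pair. Then $X(t',z_2)=x'$ by (8). For $t'=t$ this gives $x'=x$. For $t'<t$, the arc $z_2$ would pass through a shock at an interior time, which is impossible.

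At all other times $s$, apply (19) and (20) to $q(x,v)=\phi(x)g(s,x,v,u_1(s,x))$ with continuous $\phi$, and let $\delta\to0$. The variation of $u_1$ contributes the additional term $c$. Thus $h_n(s,\cdot)$ converges weakly\* to $B(s,\cdot)m_s+c(s,\cdot)\,dx$. By dominated convergence,

$$
h=\big(B(s,\cdot)\,m_s+c(s,\cdot)\,dx\big)\,ds.\tag{21}
$$

**Step 6: Proof of (ii).** Call a path *optimal* if it attains $\Phi$ for its last arc. If two paths rest at the same boundary during a common time interval, their initial parts can be swapped. By (17), this preserves the sum of their values $A'$. Consequently, replacing the initial part of a path by that of an optimal path does not increase $A'$.

Choose optimal paths $\gamma^1,\gamma^2$ with last arcs $z^1,z^2$. Let $r$ be their last meeting time before $t$, or $r=0$ if there is none. If $r>0$, they meet on $\partial\Omega$ and one of them starts an arc there. By Lemma 4(ii), both rest just before $r$. We may therefore assume that $\gamma^1=\gamma^2$ on $[0,r)$. Let $Z$ be the funnel of these paths.

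On $(r,t)$ we have $\gamma^1<\gamma^2$, so $\gamma^1$ rests only at $\mathfrak a$ and $\gamma^2$ only at $\mathfrak b$. Followed backward from $t$ to $r$, the path $\gamma^1$ passes through increasing labels, alternating between the labels of a rest and an exit interval. The path $\gamma^2$ does the same with decreasing labels. Since arcs do not cross, these exit intervals are disjoint and lie in $[z^1,z^2]$. All remaining labels of $[z^1,z^2]$ satisfy $\tau\ge r$, so earlier exit intervals remove nothing further.

Call a label $z$ alive at $s\in(r,t]$ *inner* if $s<t$ and $\gamma^1(s)<\Xi(s,z)<\gamma^2(s)$, or if $s=t$ and $z\in[z^1,z^2]$. Its arc stays between the two paths. It starts at time $r$ or on a rest of one of them, and never at the end point of an exiting arc. Hence $z\in Z$.

Complete this arc to a path $\gamma_z$ by following $\gamma^1$ backward if it starts at $\mathfrak a$, and $\gamma^2$ if it starts at $\mathfrak b$. By the swapping argument, $\gamma_z$ is optimal. Its exit intervals after time $r$ are those of $\gamma^1$ to the right of $z$ and those of $\gamma^2$ to the left of $z$. The paths $\gamma_z$ are ordered like their labels.

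For inner labels $z<z'$ put $I(\varrho)=(\gamma_z(\varrho),\gamma_{z'}(\varrho))$. Then (17) and (21) give

$$
\Phi(s,z')-\Phi(s,z)=\int_{Z\cap[z,z']}e(0,\cdot)+\int_r^s\Big(\int_{I(\varrho)}B\,dm_\varrho+\int_{I(\varrho)}c\,dx\Big)d\varrho.\tag{22}
$$

We compare this with (9). Let $\tilde m_\varrho$ be the image of $1_Z\,e(\varrho,\cdot)\,dz$ under $X(\varrho,\cdot)$. For $\varrho>r$ and all but finitely many $z''\in Z$ with $X(\varrho,z'')\in\Omega$, we have

$$z''>z\iff X(\varrho,z'')>\gamma_z(\varrho).$$

If $\varrho>\tau(z)$, this follows from (8). Otherwise suppose that $z$ starts at $\mathfrak a$; the other case is symmetric. Then $z''>z$, because $\tau(z'')<\varrho\le\tau(z)$. The right-hand inequality is trivial if $\gamma^1(\varrho)=\mathfrak a$. If $\gamma^1$ is on the arc $z_i$ at time $\varrho$, then $\tau(z'')<\tau(\hat z_i)$ gives $z''>\hat z_i$. Since $z''\in Z$, we get $z''\ge z_i$, and (8) applies again.

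All labels alive at $\varrho$ with position in $I(\varrho)$ are inner and thus belong to $Z$. The area formula turns the last term of (9) into $\int_{I(\varrho)}c\,dx$. Moreover, $B=0$ on $\partial\Omega$. Integrating (9) over $Z\cap[z,z']$ and subtracting from (22), we obtain

$$
\Phi(s,z')-\Phi(s,z)-\int_{Z\cap[z,z']}e(s,\cdot)=\int_r^s\int_{I(\varrho)}B\,d(m_\varrho-\tilde m_\varrho)\,d\varrho.\tag{23}
$$

If the two arcs end at continuity points of $y(s,\cdot)$, the left side equals $(m_s-\tilde m_s)(I(s))$. Let $\mathcal E(s)$ be the total variation of $m_s-\tilde m_s$ on $(\gamma^1(s),\gamma^2(s))$. Sum (23) over partitions by continuity points. The corresponding intervals $I(\varrho)$ are disjoint, so $\mathcal E(s)\le C\int_r^s\mathcal E(\varrho)\,d\varrho$. Since $\mathcal E$ is bounded, it vanishes. Now (23) with $s=t$ proves (ii).

**Step 7: Proof of (iii).** Take the funnel $Z$ from (ii) with ends $z^-(T,a)$ and $z^+(T,b)$. Apply (19) at $t=T$ to the cost integrand, using a partition of $[a,b]$. Approximate the terms $Q(x_i)$ by sums (20), with total error at most $\delta$. These chains and signs, together with arbitrary choices at the other shocks, define a terminal weight $\pi$. It differs from $q_i$ by at most $\delta$ on the labels with $X(T,z)\in(x_{i-1},x_i)$.

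By (ii), every increment of $\Phi$ that occurs is an integral of $1_Z\,e(T,\cdot)$. Hence

$$\limsup_n\frac{J(w_n)-J(\bar w)}{\varepsilon_n}\le R'(\bar w)\delta w+\int_Z\pi\,e(T,\cdot)+C\delta\le\max_{j\in\mathcal J}j(\delta w)+C\delta.$$

Letting $\delta\to0$ completes the proof. ∎
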